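# A Short Proof of the Acceptance Bound for Speculative Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling speeds up a diffusion model by letting a cheap draft model propose states that the target model then verifies. De Bortoli, Galashov, Gretton and Doucet (2025) bound the expected log-acceptance ratio from below in terms of the noise level and of a divergence between the draft and target data distributions. We give a short, self-contained proof of their theorem. It rests on one elementary inequality describing how a posterior mean reacts to a change of prior. The argument needs no additional assumption and gives explicit constants. It also sharpens the result: the minimum of a noise term and a divergence term can be replaced by a product.

## 1. Motivation

Sampling from a denoising diffusion model requires many sequential calls to a large network. Speculative sampling, developed for language models by Leviathan et al. (2023) and Chen et al. (2023), reduces their number by checking several drafted steps in parallel. De Bortoli et al. (2025), henceforth DGGD, adapted it to diffusions. The gain depends on how often drafts are accepted, which is the subject of their Theorem 4.3. Its precise and stronger form, stated in their Appendix H.2, is the result we prove.

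The problem is to control the mean squared difference between the scores of two noised distributions. Each score is a posterior mean, but the two posteriors come from different priors. DGGD proceed through five lemmas and three propositions. At high noise, they compare each score with the Gaussian score and change measure. At low noise, they bound an averaged $\chi_4$-divergence between the posteriors. This involves a ratio of normalizing constants, which they control by repeated use of the Cauchy–Schwarz and data processing inequalities.

We show that the posteriors need not be compared in any divergence. If one works with the square root of the likelihood ratio, the normalizing constant cancels. This paper makes three contributions.

- We prove a change-of-prior inequality for posterior means (Lemma 3.1). It takes a few lines and replaces all four of DGGD's lemmas that give estimates.
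- We insert two known score identities into this inequality and obtain the full theorem (Theorem 3.3).
- We obtain a bound that is small in the signal level and in the divergence simultaneously (Proposition 3.2). It is linear in the divergence, uniformly over the denoising steps.

The whole proof, including the score identities, is in Appendix A.

## 2. Speculative Sampling for Diffusion Models

### 2.1 Target and draft models

Let $q$ and $p$ be the target and draft data densities on $\mathbb R^d$. The noising process has marginals
$$X_t=\alpha_tX_0+\sigma_tZ,\qquad t\in(0,1),$$
where $Z\sim\mathcal N(0,\mathrm{Id})$ is independent of $X_0$. It is associated with the diffusion $\mathrm dX_t=f_tX_t\,\mathrm dt+g_t\,\mathrm dB_t$. DGGD work with
$$\alpha_t=1-t,\qquad \sigma_t=t,\qquad f_t=-\frac1{1-t},\qquad g_t^2=\frac{2t}{1-t}.\tag{1}$$
Our proof only uses $\alpha_t,\sigma_t,g_t>0$.

For $\mu\in\{p,q\}$, write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation when $X_0\sim\mu$. Let $\mu_t$ be the density of $X_t$, which is smooth and positive. The scores are $s_t^\mu=\nabla\log\mu_t$ and $s^\mu=\nabla\log\mu$, with $s^\mu=0$ where $\mu=0$.

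Fix a step size $\gamma>0$ and a churn parameter $\varepsilon>0$. Step $n$ of the sampler takes place at noise time $t=1-n\gamma\in(0,1)$. Given the current state $Y_n$, model $\mu$ draws the next state from $\mathcal N(m^\mu,\eta^2\mathrm{Id})$, where
$$m^\mu=Y_n+\gamma\Big(-f_tY_n+\tfrac{1+\varepsilon^2}{2}\,g_t^2\,s_t^\mu(Y_n)\Big),\qquad \eta=\sqrt\gamma\,\varepsilon g_t .$$

### 2.2 Verification of a draft state

The draft state is $\tilde Y=m^p+\eta\xi$, where $\xi\sim\mathcal N(0,\mathrm{Id})$ is independent of $Y_n$. It is accepted with probability $\min(1,a_n)$, where
$$a_n=\frac{\mathcal N(\xi+\Delta_n;0,\mathrm{Id})}{\mathcal N(\xi;0,\mathrm{Id})},\qquad \Delta_n=\frac{m^p-m^q}{\eta}=\frac{\sqrt\gamma}{2}\Big(\varepsilon+\frac1\varepsilon\Big)g_t\,(s_t^p-s_t^q)(Y_n).\tag{2}$$
A rejected draft is reflected in the hyperplane that bisects the segment $[m^p,m^q]$ orthogonally. The next result, which DGGD take from Bou-Rabee et al. (2020), shows that the method is exact. It is not used in the proof of the theorem, and we recall its proof in Appendix B.

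**Proposition 2.1 (Reflection coupling).** *Given $Y_n$, the output has law $\mathcal N(m^q,\eta^2\mathrm{Id})$. It differs from $\tilde Y$ with probability $2\Phi(|\Delta_n|/2)-1$, where $\Phi$ is the standard normal c.d.f. No coupling of the two transitions has a smaller probability of disagreement.*

## 3. Theoretical analysis

We list the assumptions in Section 3.1, bound the score mismatch in Section 3.2, and deduce the acceptance bound in Section 3.3.

### 3.1 Divergences and assumptions

Let
$$\mathrm{FI}(q|p)=\int|\nabla\log q-\nabla\log p|^2\,q,\qquad \chi_k(q|p)=\int\Big|\frac qp-1\Big|^k p,$$
with $\chi_k(q|p)=\infty$ unless $q\ll p$. The bound of DGGD involves the two quantities
$$A_t=\Big(\frac1{\sigma_t}-\sigma_t\Big)^2+\alpha_t^2,\qquad \mathrm D=\mathrm{FI}(q|p)+\chi_{16}(q|p)^{1/8}+\chi_{16}(p|q)^{1/8}\in[0,\infty].$$
We assume the following throughout.

- **(H1)** For $\mu\in\{p,q\}$, the density $\mu$ is $C^1$ and $\mathbb E_\mu\big[|s^\mu(X_0)|\,\big|\,X_t=x\big]<\infty$ for all $t$ and $x$.
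- **(H2)** $\int|x|^4\,p<\infty$ and $\int|s^p|^4\,q<\infty$.
- **(H3)** $\chi_2(q|p)<\infty$.

Conditions (H1) and (H2) are among the hypotheses of DGGD. Condition (H3) is implicit there: their constant carries the factor $(1+\chi_2(q|p))^{1/2}$ and is infinite without it.

### 3.2 Upper bound on the score mismatch

Set $h=\sqrt{q/p}$. For a vector-valued function $V=V(X_0,X_t)$, define
$$\delta_V(x)=\mathbb E_q[V\mid X_t=x]-\mathbb E_p[V\mid X_t=x].$$

**Lemma 3.1 (Change of prior).** *Let $k,\ell\in(2,\infty)$ satisfy $1/k+1/\ell=1/2$. If $h\in L^k(p)$ and $V\in L^\ell(\mathbb P_p)$, then*
$$\|\delta_V\|_{L^2(q_t)}\le4\,\|h-1\|_{L^k(p)}\,\|V\|_{L^\ell(\mathbb P_p)}.$$

Since scores are posterior means, the lemma applies to them. The resulting constants are
$$C_1=1+16M^2,\quad M=\|s^p(x)+x\|_{L^3(p)},\qquad C_2=16\,\chi_2(q|p)^{1/2}\big(\|x\|_{L^4(p)}^2+d+1\big).$$

**Proposition 3.2 (Score mismatch).** *Let $t\in(0,1)$.*

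*(a) If $\mathrm D<\infty$, then $C_1<\infty$ and*
$$\mathrm{FI}(q_t|p_t)\le C_1\,\frac{\alpha_t^2}{(\alpha_t^2+\sigma_t^2)^2}\,\mathrm D .$$

*(b) Whether or not $\mathrm D$ is finite, $\mathrm{FI}(q_t|p_t)\le C_2A_t$.*

### 3.3 Lower bound on acceptance ratio

**Theorem 3.3 (Acceptance bound of DGGD).** *Assume (H1)–(H3). Let $t=1-n\gamma\in(0,1)$ and assume, as DGGD do, that $Y_n\sim q_t$. Then*
$$\log\mathbb E[a_n]\ \ge\ \mathbb E[\log a_n]\ \ge\ -\frac C8\,\gamma g_t^2\Big(\varepsilon+\frac1\varepsilon\Big)^2\min\Big(A_t,\ \frac{\mathrm D}{\alpha_t^2}\Big),\tag{3}$$
*where $C=\max(C_1,C_2)$ if $\mathrm D<\infty$ and $C=C_2$ otherwise. This constant is finite and does not depend on $n$, $\gamma$, $\varepsilon$ or the schedule.*

The bound on $\mathbb E[a_n]$ is Theorem 4.3 of DGGD, and the bound on $\mathbb E[\log a_n]$ is the version in their appendix. Several points help to interpret the result.

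- **The constant.** By (8) below, $C$ is controlled by $d$, the moments in (H2), $\chi_2(q|p)$ and $\chi_4(p|q)$. The original constant depends on all of these, with $\chi_8(p|q)$ in place of $\chi_4(p|q)$. In particular, $C$ stays bounded as $\mathrm D\to0$ when the moments do.

- **One estimate covers both noise regimes.** For the schedule (1), $\alpha_t^2+\sigma_t^2\ge\frac12$, so the time factor in Proposition 3.2(a) is at most $\min(4A_t,\alpha_t^{-2})$. When $\mathrm D<\infty$, part (a) alone therefore gives (3) with $C=C_1\max(1,4\mathrm D)$. Part (b) is needed only to handle large or infinite $\mathrm D$.

- **A uniform bound.** For the same schedule, $g_t^2\alpha_t^2/(\alpha_t^2+\sigma_t^2)^2\le2$. When $\mathrm D<\infty$, part (a) and (9) below give, at every step,
$$\mathbb E[\log a_n]\ge-\tfrac14\,C_1\,\gamma\,(\varepsilon+1/\varepsilon)^2\,\mathrm D .$$
For small $\mathrm D$, the right-hand side of (3) is only of order $\gamma\mathrm D^{1/4}$ when $1-t$ is close to $\mathrm D^{1/4}$.

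- **The logarithmic form carries the content.** As $a_n$ is a ratio of Gaussian densities, $\mathbb E[a_n]=1$ for any draft model. The bound on $\mathbb E[\log a_n]=-\frac12\mathbb E|\Delta_n|^2$ does control rejections. By Proposition 2.1, their probability is at most $\mathbb E|\Delta_n|/\sqrt{2\pi}\le\big(-\mathbb E[\log a_n]/\pi\big)^{1/2}$.

## 4. Related works

**Speculative sampling for diffusions.** The closest work is DGGD, and we know of no other proof of their theorem. We keep their reduction to relative Fisher information and their use of score identities. The add-and-subtract step in (7) and the variable $X_t-Z/\sigma_t$ also come from their proof. Hu et al. (2025) prove a parallel speedup when the target model produces its own drafts. Soen et al. (2026) introduce block verification, and Bullo et al. (2026) study draft trees.

**Score identities.** Identity (4) below is Tweedie's formula (Robbins, 1956). Identity (5) appears in Blachman (1965) and is called the target score identity by De Bortoli et al. (2024). Their combination (6) is, for variance-preserving schedules, due to Phillips et al. (2024), who used it to design a score matching loss.

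**Stability under a change of prior.** Factoring a difference of densities through their square roots is the classical way to bound a difference of expectations by a Hellinger distance (Stuart, 2010). Drawing a second sample from the posterior is also a standard device (Zdeborová and Krzakala, 2016). Lemma 3.1 combines the two and averages over the observation. For a fixed observation, Sprungk (2020) proves Hellinger stability of the posterior with a constant that involves inverse normalizing constants.

**Relative Fisher information under noising.** Wibisono (2025) shows that Gaussian smoothing can increase relative Fisher information, and that it cannot when the second distribution is log-concave. Hence a plain data processing argument does not give Proposition 3.2(a). Chen and Wu (2026) bound the equivalent empirical Bayes regret by the Hellinger distance between the noised distributions.

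## 5. Discussion

We have derived the acceptance bound for speculative diffusion sampling from a single inequality on posterior means. The proof uses Bayes' rule, one integration by parts, and the Jensen, Hölder and Minkowski inequalities.

The modelling limitations of the original theorem remain. Both models are assumed to use exact scores, and the current state is assumed to follow $q_t$, which ignores discretization error. The result concerns an independent draft model and does not cover drafts obtained by freezing the target drift.

## Organization of the Supplementary Material

Appendix A proves Lemma 3.1, Proposition 3.2 and Theorem 3.3. Appendix B, which is independent of it, recalls why the reflection coupling is exact. We fix $t$ and write $\alpha=\alpha_t$ and $\sigma=\sigma_t$.

## A. Proofs of the Main Results

### A.1 Proof of Lemma 3.1

All expectations and norms without a subscript naming the measure are under $\mathbb P_p$. Let $X_0'$ be a conditionally independent copy of $X_0$ given $X_t$, and put $H=h(X_0)$ and $H'=h(X_0')$. Then
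$$w:=\frac{q_t(X_t)}{p_t(X_t)}=\mathbb E[H^2\mid X_t]=\mathbb E[H'^2\mid X_t]>0 .$$
The variable $H^2V$ is integrable, since $\|H^2V\|_1\le\|H\|_2\|H\|_k\|V\|_\ell$. Bayes' rule gives $\mathbb E[H^2V\mid X_t]=w\,\mathbb E_q[V\mid X_t]$, and conditional independence gives $\mathbb E[H'^2V\mid X_t]=w\,\mathbb E_p[V\mid X_t]$. Subtracting,
$$w\,\delta_V(X_t)=\mathbb E\big[(H+H')(H-H')V\,\big|\,X_t\big].$$
Since $\mathbb E[(H+H')^2\mid X_t]\le4w$, the conditional Cauchy–Schwarz inequality yields
$$w^2\,|\delta_V(X_t)|^2\le4w\;\mathbb E\big[(H-H')^2|V|^2\,\big|\,X_t\big].$$
Divide by $w$, take expectations and apply Hölder's inequality:
$$\|\delta_V\|_{L^2(q_t)}^2=\mathbb E\big[w\,|\delta_V(X_t)|^2\big]\le4\,\|H-H'\|_k^2\,\|V\|_\ell^2 .$$
Finally, $H$ and $H'$ have the same law, so $\|H-H'\|_k\le2\|H-1\|_k$. ∎

### A.2 Proof of Proposition 3.2

**Score identities.** Fix $\mu\in\{p,q\}$ and $x\in\mathbb R^d$. We have $\mu_t(x)=\int F(y)\,\mathrm dy$ with $F(y)=\mu(y)\,\mathcal N(x;\alpha y,\sigma^2\mathrm{Id})$. The Gaussian kernel has a bounded gradient, so we may differentiate in $x$ under the integral:
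$$\sigma^2s_t^\mu(x)=\mathbb E_\mu[\alpha X_0-X_t\mid X_t=x].\tag{4}$$
Next, $\nabla F(y)=\big(s^\mu(y)-\alpha(\alpha y-x)/\sigma^2\big)F(y)$. This also holds at the zeros of $\mu$, which are minima. By (H1), $F$ is $C^1$ and both $F$ and $\nabla F$ are integrable, so $\int\nabla F=0$. In view of (4), this reads
$$\alpha\,s_t^\mu(x)=\mathbb E_\mu[s^\mu(X_0)\mid X_t=x].\tag{5}$$
Adding $\alpha$ times (5) to (4) gives
$$(\alpha^2+\sigma^2)\,s_t^\mu(x)+x=\alpha\,\mathbb E_\mu[s^\mu(X_0)+X_0\mid X_t=x].\tag{6}$$

**Part (a).** Take $V=s^p(X_0)+X_0$. Subtracting (6) for $p$ from (6) for $q$,
$$\frac{\alpha^2+\sigma^2}{\alpha}\,(s_t^q-s_t^p)(x)=\mathbb E_q\big[(s^q-s^p)(X_0)\,\big|\,X_t=x\big]+\delta_V(x).\tag{7}$$
Since $\mathrm D<\infty$, we have $p\ll q$ and $\chi_4(p|q)<\infty$. Hölder's inequality gives $\int|s^p|^3p\le\|s^p\|_{L^4(q)}^3\|p/q\|_{L^4(q)}$, so by (H2),
$$\|V\|_{L^3(\mathbb P_p)}=M\le\|x\|_{L^4(p)}+\big(1+\chi_4(p|q)^{1/4}\big)^{1/3}\|s^p\|_{L^4(q)}<\infty.\tag{8}$$
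Also, $|h-1|\le|h^2-1|$ gives $\|h-1\|_{L^6(p)}\le\chi_{16}(q|p)^{1/16}$.

Take $L^2(q_t)$ norms in (7). Use Jensen's inequality for the first term and Lemma 3.1 with $(k,\ell)=(6,3)$ for the second:
$$\frac{\alpha^2+\sigma^2}{\alpha}\,\mathrm{FI}(q_t|p_t)^{1/2}\le\mathrm{FI}(q|p)^{1/2}+4M\,\chi_{16}(q|p)^{1/16}\le(1+16M^2)^{1/2}\,\mathrm D^{1/2}.$$
The last step is the Cauchy–Schwarz inequality in $\mathbb R^2$.

**Part (b).** Take $V=X_t-Z/\sigma=\alpha X_0-(1/\sigma-\sigma)Z$, where $Z=(X_t-\alpha X_0)/\sigma$. By (4), $\mathbb E_\mu[V\mid X_t=x]=x+s_t^\mu(x)$ for both values of $\mu$, so $\delta_V=s_t^q-s_t^p$.

The inequality $(h-1)^2\le|h^2-1|$ gives $\|h-1\|_{L^4(p)}^2\le\chi_2(q|p)^{1/2}$. Since $\mathbb E|Z|^4=d(d+2)\le(d+1)^2$, the Minkowski and Cauchy–Schwarz inequalities give
$$\|V\|_{L^4(\mathbb P_p)}^2\le\Big(\alpha\|x\|_{L^4(p)}+\big|\tfrac1\sigma-\sigma\big|\sqrt{d+1}\Big)^2\le A_t\big(\|x\|_{L^4(p)}^2+d+1\big).$$
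Lemma 3.1 with $(k,\ell)=(4,4)$ now yields $\mathrm{FI}(q_t|p_t)\le C_2A_t$. ∎

### A.3 Proof of Theorem 3.3

By (2), $\log a_n=-\langle\xi,\Delta_n\rangle-\frac12|\Delta_n|^2$. The vector $\Delta_n$ is independent of $\xi$, and it is square integrable by Proposition 3.2(b). Since $Y_n\sim q_t$,
$$\mathbb E[\log a_n]=-\tfrac12\,\mathbb E|\Delta_n|^2=-\tfrac18\,\gamma g_t^2\,(\varepsilon+1/\varepsilon)^2\,\mathrm{FI}(q_t|p_t).\tag{9}$$
As $\alpha^2/(\alpha^2+\sigma^2)^2\le1/\alpha^2$, Proposition 3.2 gives $\mathrm{FI}(q_t|p_t)\le C\min(A_t,\mathrm D/\alpha^2)$. This proves the second inequality in (3). The first is Jensen's inequality. ∎

## B. Proof of Proposition 2.1

This is the classical mirror argument; see for instance Hsu and Sturm (2013). If $m^p=m^q$, every draft is accepted and there is nothing to prove. Otherwise, let $\varphi_p$ and $\varphi_q$ be the two transition densities and let $R$ be the reflection. It preserves Lebesgue measure and exchanges $\varphi_p$ and $\varphi_q$.

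Accepted drafts contribute the density $\min(\varphi_p,\varphi_q)$ to the output $Y$. Rejected drafts have density $(\varphi_p-\varphi_q)_+$, which $R$ carries to $(\varphi_q-\varphi_p)_+$. The two contributions sum to $\varphi_q$.

Rejection occurs only in the open half-space $S=\{\varphi_p>\varphi_q\}$, where $R$ has no fixed point. Hence
$$\mathbb P(Y\ne\tilde Y\mid Y_n)=\int_S(\varphi_p-\varphi_q)=2\Phi(|\Delta_n|/2)-1 .$$
For any coupling of the two transitions, $\mathbb P(Y\ne\tilde Y)\ge\mathbb P(\tilde Y\in S)-\mathbb P(Y\in S)$, which is the same integral. ∎
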